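# The Price and the Value of Noisy States in Differentially Private Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract—**In this paper, we study how much accuracy can be obtained from the rule of Xie, Liu and Chai that agents should lower sensitivity by computing with their noisy states. The costs are $\mu$-strongly convex and $L$-smooth on $\mathbb R^p$ with $\kappa=L/\mu\ge3$, adjacent costs have gradients within $\delta$ in the $\ell_1$ norm, and the privacy budget is $\epsilon$. We first show that their algorithm has an error floor independent of the number $n$ of agents. For $p\ge2$, its worst-case squared bias is $\Omega(\kappa p\delta^2/(\mu^2\epsilon^2))$ on every graph, for every offline schedule that meets their budget condition with stepsizes at most $1/(2\mu)$. This order is attained when the weight matrix is positive semidefinite with a constant spectral gap. On such networks, evaluating the gradient at a well-mixed average of noisy states leaves the sensitivity unchanged and lowers the error by a factor of order $n$. We then show that noisy feedback cannot simply be abandoned. For a single agent and $\epsilon\le1$, every algorithm that releases $\ell_1$-calibrated Laplace messages in $K$ adaptive stages has worst-case error $\Omega(p^{1+1/(2^K-1)}\delta^2/(\mu^2\epsilon^2))$, whatever the messages encode. This is tight for $K=1$, and for bounded $\kappa$ noisy feedback gains a factor $\Theta(p)$.

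## I. Introduction

Agents that solve an optimization problem together reveal information about their cost functions through their messages. Differential privacy (DP) limits this leakage, usually by adding Laplace noise in proportion to the sensitivity of each message. Xie, Liu and Chai [1] propose to improve accuracy by making this sensitivity small. In their design, each agent shares one variable and uses its own noisy state for both consensus and gradient evaluation. The sensitivity is then $\delta\alpha_k$ at stepsize $\alpha_k$. We ask how far this design can be pushed.

Three lines of earlier work are relevant. The first concerns private distributed algorithms. Huang, Mitra and Vaidya [2] introduced the sensitivity framework used in [1]. Gradient tracking versions appear in [3], [4], and with local updates in [5]. The impossibility results in [3], [4] concern exact convergence. Lower bounds for private averaging, such as [6], give a mean-square error of order $1/n$, which vanishes in large networks.

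The second concerns stochastic gradient methods without privacy. Distributed stochastic gradient descent reaches the centralized $1/n$ error after a transient [7]. Noise also biases the iterates when the gradient is nonlinear. Woodworth et al. [8] and Glasgow, Yuan and Ma [9] exploit this with piecewise quadratic costs to prove lower bounds for local SGD, and we borrow that idea.

The third concerns the power of noise addition. Steinke [10] asked what adaptive low-sensitivity queries can achieve for private selection, and [11] gives a nearly optimal answer for Gaussian noise. Menart and Nikolov [12] prove lower bounds for optimization through private gradient oracles. For strongly convex costs, the standard one-message method is output perturbation [13].

To our knowledge, two questions have remained open. Firstly, can the algorithm of [1] be tuned so that its error vanishes as agents are added? Secondly, could a sufficiently clever low-sensitivity message make noisy states unnecessary? We answer both negatively under the conditions below, where $\mathcal E\triangleq\delta^2/(\mu^2\epsilon^2)$ and $\kappa\ge3$.

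1) *An Error Floor Independent of the Network Size.* We consider average-preserving gradient methods that evaluate each gradient at a weighted average of at most $d$ noisy states. The algorithm of [1] has $d=1$. For $p\ge2$, stepsizes at most $1/(2\mu)$, and offline schedules that meet the budget condition of [1], the worst-case squared bias is $\Omega(\kappa p\mathcal E/d)$ at every iteration (Theorem 1).

2) *A Matching Bound and a Factor-$n$ Improvement.* For positive semidefinite weights with a constant spectral gap, this order is attained (Theorem 2). The best tuning of the iteration of [1] then has error $\Theta(\kappa p\mathcal E)$, and a variant with identical sensitivity has error $\Theta(\kappa p\mathcal E/n)$ (Corollary 1). Sensitivity therefore does not determine accuracy.

3) *A Limit on Sensitivity Reduction with Few Stages.* We allow a single agent unlimited computation and messages of any finite length. For $\epsilon\le1$, any $K$ stages of $\ell_1$-calibrated Laplace messages leave a worst-case error $\Omega(p^{1+1/(2^K-1)}\mathcal E)$ (Theorem 3). Thus output perturbation is order-optimal in one stage, and error $O(p\mathcal E)$ requires $\Omega(\log\log p)$ stages. We do not know whether the exponent is tight for $K\ge2$.

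Section II states the problem, and Section III defines the algorithm classes. Section IV relates their privacy to the budget condition. Section V establishes the first two contributions and Section VI the third. Section VII closes with open questions.

*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the spectral norm, and $\|\cdot\|_1$ is the sum of the absolute values of the entries. Bold letters such as $\mathbf x$ denote $n\times p$ matrices with one row per agent, and $\bar x$ is the average row. We write $t_+=\max\{t,0\}$.

## II. Problem Formulation

Agent $i\in\{1,\dots,n\}$ holds a cost $f_i:\mathbb R^p\to\mathbb R$. The agents seek the minimizer $x^*$ of $f=\frac1n\sum_if_i$. The matrix $\nabla F(\mathbf x)$ has rows $\nabla f_i(x_i)$.

**Assumption 1.** The admissible costs are all $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^p$, where $\kappa=L/\mu\ge3$.

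**Assumption 2.** The weight matrix $W$ of the network is symmetric and doubly stochastic. Its eigenvalues on $\mathbf 1^\perp$ lie in $[0,\sigma]$ for some $\sigma<1$.

*Remark 1.* Assumption 1 is always in force, whereas Assumption 2 is needed only for upper bounds. Any weight matrix allowed in [1] satisfies Assumption 2 after it is replaced by $(I+W)/2$. For $n=1$ we take $\sigma=0$.

The following notions are those of [1], which takes its adjacency relation from [4].

**Definition 1 (Adjacency).** Two problems are adjacent if they differ in the cost of one agent $i$ only, and $\sup_x\|\nabla f_i(x)-\nabla f_i'(x)\|_1\le\delta$.

**Definition 2 ($\epsilon$-DP).** An algorithm is $\epsilon$-DP if passing to an adjacent problem changes the probability of any set of message sequences by a factor of at most $e^\epsilon$.

**Definition 3 (Sensitivity).** The sensitivity of a state is its largest $\ell_1$ change between adjacent problems when all earlier messages are held fixed.

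## III. Algorithm Design

### A. Noisy-State Gradient Methods

From a fixed $\mathbf x(0)$, a *noisy-state gradient method* computes

$$
\begin{aligned}
\mathbf z(k)&=\mathbf x(k-1)+\boldsymbol\xi(k),\\
\mathbf x(k)&=A_k(\mathbf z(1),\dots,\mathbf z(k))-\alpha_k\nabla F(V\mathbf z(k)).
\end{aligned}\tag{1}
$$

Here $V$ is doubly stochastic, and the stepsizes $\alpha_k\ge0$ are fixed offline. The measurable maps $A_k$ do not depend on the costs, grow at most linearly, and preserve the average:

$$\mathbf 1^TA_k(\mathbf z(1),\dots,\mathbf z(k))=\mathbf 1^T\mathbf z(k).$$

They are otherwise arbitrary and may use every past message of every agent. A run of $K$ iterations releases $\mathbf z(1),\dots,\mathbf z(K+1)$.

**Assumption 3.** All noise entries are independent. The entries of $\boldsymbol\xi(k)$ share a symmetric law, fixed offline, with mean absolute value $\nu_k\in(0,\infty)$.

The Laplace law $Lap(\nu_k)$ is the main example. The budget condition of [1] reads

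$$\sum_{k=1}^K\frac{\delta\alpha_k}{\nu_k}\le\epsilon.\tag{2}$$

### B. Related Methods

The class (1) contains the iteration

$$
\begin{aligned}
\mathbf y(k)&=\mathbf y(k-1)+\beta(I-W)\mathbf z(k),\qquad \mathbf y(0)=0,\\
\mathbf x(k)&=W\mathbf z(k)-\alpha_k\big(\mathbf y(k)+\nabla F(V\mathbf z(k))\big),
\end{aligned}\tag{3}
$$

because $\mathbf y(k)$ is a linear function of the messages and $\mathbf 1^T\mathbf y(k)=0$.

With $V=I$, this is Algorithm 1 of [1]. With $V=W$ and $\beta=0$, it is the method of [2] without the projection. The choice $V=W^m$ needs $m-1$ further exchanges per iteration. These only process messages that are already public, so they need no noise.

### C. Staged Algorithms

To study sensitivity reduction without any restriction on the update rule, consider a single agent that knows its cost $f$ completely.

**Definition 4.** A *$K$-stage algorithm* draws a public seed $\omega$ and releases

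$$Z_k=\phi_k(f;\omega,Z_1,\dots,Z_{k-1})+\zeta_k,\qquad k=1,\dots,K.$$

Each $\phi_k$ is a measurable map into a space of any finite dimension, and $\zeta_k$ has fresh independent $Lap(1)$ entries. For every seed and history, $\phi_k$ has sensitivity at most $\epsilon_k$, where $\sum_k\epsilon_k\le\epsilon$. The estimate $\hat x$ is any measurable function of $\omega,Z_1,\dots,Z_K$.

Such an algorithm is $\epsilon$-DP by composition. The unit noise scale is only a normalization. An agent that always computes with its true state uses one stage, no matter how many iterations and variables it releases. Each time it feeds released noise back into its computation, it starts a new stage.

## IV. Differential Privacy

The next lemma shows that, for nonincreasing noise, condition (2) cannot be avoided by sharper privacy accounting.

**Lemma 1.** Consider a method (1) under Assumption 3.

(a) The sensitivity of $\mathbf x(k)$ equals $\delta\alpha_k$, for all $A_k$ and $V$.

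(b) With Laplace noise, a run of $K$ iterations is $\epsilon$-DP if and only if $\sum_{k\le K}\delta\alpha_k/\nu_{k+1}\le\epsilon$.

(c) With any noise satisfying Assumption 3, $\epsilon$-DP implies $\sum_{k\le K}\delta\alpha_k/\nu_{k+1}\le e^\epsilon-1$.

*Proof.* For fixed messages, adjacent problems change one row of $\mathbf x(k)$ by $\alpha_k$ times a gradient difference at a common point. This gives the upper bound in (a). Multiplying Laplace density ratios gives sufficiency in (b).

For the converses, obtain $\mathcal P'$ from a problem $\mathcal P$ by subtracting $\delta$ times the first coordinate from $f_1$. For fixed messages, this raises the $(1,1)$ entry of $\mathbf x(k)$ by $t_k=\delta\alpha_k$, which proves (a).

Compute $\mathbf x(k)$ from the messages using the costs of $\mathcal P$, and take the $(1,1)$ entry of $\mathbf z(k+1)-\mathbf x(k)$. These statistics are the independent noise entries $\eta_k=\xi_{11}(k+1)$ under $\mathcal P$, and are $\eta_k+t_k$ under $\mathcal P'$. Put

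$$e_k=\sup_\tau\ \ln\frac{\mathbb P[\eta_k+t_k\ge\tau]}{\mathbb P[\eta_k\ge\tau]}\ge0,$$

where the supremum is over $\tau$ with positive numerator. Applying DP to product events gives $\sum_ke_k\le\epsilon$. For Laplace noise, $\tau=t_k$ yields $e_k\ge t_k/\nu_{k+1}$, which proves (b).

In general, symmetry and induction give $\mathbb P[\eta_k\ge jt_k]\ge\frac12e^{-je_k}$. For $t_k>0$ it follows that

$$\nu_{k+1}\ge t_k\sum_{j\ge1}\mathbb P[|\eta_k|\ge jt_k]\ge\frac{t_k}{e^{e_k}-1}.$$

Since $\sum_k(e^{e_k}-1)\le e^\epsilon-1$, part (c) follows. ∎

*Remark 2.* If $\nu_k$ is nonincreasing, then $\epsilon$-DP implies (2) for Laplace noise. For other symmetric noise and $\epsilon\le1$, it implies (2) with $2\epsilon$ in place of $\epsilon$. The geometric schedule of [1] satisfies (2) by design. Because $\mathbf x(k)$ is masked by $\boldsymbol\xi(k+1)$, its exact infinite-horizon privacy level is $\epsilon/q_2$, where $q_2$ is its noise decay ratio.

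## V. Accuracy of Noisy-State Gradient Methods

### A. The Error Floor

**Theorem 1.** Let $p\ge2$ and $d\ge1$, and fix $\mathbf x(0)$. There is a problem with identical costs $f_1=\dots=f_n$ and $\|\bar x(0)-x^*\|^2\le\kappa p\mathcal E$ for which the following holds. Consider any method (1) and any $K$ such that Assumption 3 and (2) hold, $\alpha_k\le1/(2\mu)$ for all $k\le K$, and every row of $V$ has squared norm at least $1/d$. Then

$$\mathbb E\|\bar x(K)-x^*\|^2\ \ge\ \|\mathbb E\bar x(K)-x^*\|^2\ \ge\ \frac{(\kappa-1)\lfloor p/2\rfloor}{64\,d}\,\mathcal E.\tag{4}$$

The condition on $V$ holds whenever each row has at most $d$ nonzero entries. The stepsize range contains the range $\alpha_k\le2/(\mu+L)$ used in the analysis of [1].

*Proof.* Let $r=\sqrt{(\kappa-1)/2}$ and define

$$g(u,v)=\frac\mu2\Big(u^2+v^2+(u+rv)_+^2+(u-rv)_+^2\Big).$$

This function is continuously differentiable and is minimized at $0$. Almost everywhere, its Hessian lies between $\mu I$ and $\mathrm{diag}(3\mu,L)$. Moreover,

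$$\partial_ug(u,v)=2\mu u+\mu\max\{|u|,r|v|\}\ge2\mu u+\mu r|v|.\tag{5}$$

Let every $f_i(x)$ be the sum of $g$ over $\lfloor p/2\rfloor$ disjoint coordinate pairs $(u,v)$ of $x-x^*$. If $p$ is odd, add $\mu/2$ times the square of the remaining coordinate. Put

$$B=\frac{r\delta}{4\sqrt{2d}\,\mu\epsilon},$$

and choose $x^*$ so that $\bar x(0)-x^*$ equals $-2B$ in every $u$-coordinate and $0$ elsewhere. Then $\|\bar x(0)-x^*\|^2=4B^2\lfloor p/2\rfloor\le\kappa p\mathcal E$.

Fix one pair. Relative to $x^*$, the $v$-coordinate of row $i$ of $V\mathbf z(k)$ has the form $C+X$. Here $C$ is determined by the past, and $X=\sum_jV_{ij}\eta_j$ combines fresh noise entries $\eta_j$. Since $X$ is symmetric and independent of $C$, we have $\mathbb E|C+X|\ge\mathbb E|X|$.

Khintchine's inequality [16] states that $\mathbb E|\sum_j\pm a_j|\ge\|a\|/\sqrt2$ for independent uniform signs. We apply it conditionally on the $|\eta_j|$ and then use Jensen's inequality:

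$$\mathbb E|C+X|\ge\frac1{\sqrt2}\,\mathbb E\Big(\sum_jV_{ij}^2\eta_j^2\Big)^{1/2}\ge\frac{\nu_k}{\sqrt{2d}}.\tag{6}$$

Let $m_k$ be the $u$-coordinate of $\mathbb E\bar x(k)-x^*$. Both $A_k$ and $V$ preserve the average, and the noise has mean zero. Hence (5) and (6) give

$$m_k\le(1-2\mu\alpha_k)m_{k-1}-\frac{\mu r}{\sqrt{2d}}\alpha_k\nu_k.$$

Define

$$\theta_k=2\mu\alpha_k\prod_{k<j\le K}(1-2\mu\alpha_j),\qquad \Pi=\prod_{j\le K}(1-2\mu\alpha_j).$$

Then $0\le\theta_k\le2\mu\alpha_k$ and $\sum_k\theta_k=1-\Pi$. By the Cauchy–Schwarz inequality and (2),

$$(1-\Pi)^2\le\Big(\sum_k\theta_k\nu_k\Big)\Big(\sum_k\frac{\theta_k}{\nu_k}\Big)\le\frac{2\mu\epsilon}{\delta}\sum_k\theta_k\nu_k.$$

Unrolling the recursion from $m_0=-2B$, we obtain

$$-m_K\ge2B\Pi+\frac r{2\sqrt{2d}}\sum_k\theta_k\nu_k\ge B\big(2\Pi+(1-\Pi)^2\big)\ge B.$$

Since $B^2=(\kappa-1)\mathcal E/(64d)$, summing over the pairs proves (4). ∎

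*Remark 3.* In ordinary stochastic optimization, smaller steps shrink the noise in the states, and the resulting bias fades. Under (2), any stretch of iterations with total stepsize $1/\mu$ has a stepsize-weighted average noise level of at least $\delta/(\mu\epsilon)$, however finely it is divided. All agents are biased in the same direction, so averaging their gradients does not help. This effect is absent for quadratic costs, such as the sensor fusion example of [1].

*Remark 4.* Theorem 1 concerns the class (1), not all private protocols. It does not cover momentum in the network average, time-correlated noise, schedules adapted to the messages, or nonmonotone private schedules that violate (2).

### B. A Matching Upper Bound

We tune (3) with a constant stepsize over a finite horizon. As in [17], later iterations receive more of the budget. Let

$$
\begin{gathered}
\Gamma=\frac3{(1-\sigma^{1/4})^2},\qquad \alpha_k=\alpha=\frac1{6\Gamma L},\qquad\beta=\frac1\alpha,\\
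q=1-\alpha\mu,\qquad \nu_k=\frac{4\delta}{\mu\epsilon}\,q^{-(K+1-k)/4}.
\end{gathered}\tag{7}
$$

Let $\mathbf x^*$ have all rows equal to $x^*$, and put $R=(\|\mathbf x(0)-\mathbf x^*\|+\alpha\|\nabla F(\mathbf x^*)\|)/\sqrt n$.

**Theorem 2.** Suppose Assumption 2 holds and every row of $V$ has squared norm at most $1/d$. Then $K$ iterations of (3), with Laplace noise and the parameters (7), are $\epsilon$-DP, and

$$\mathbb E\|\bar x(K)-x^*\|^2\le\mathbb E\|\bar z(K+1)-x^*\|^2\le2\Gamma q^KR^2+800\,\Gamma^2\,\frac{\kappa p}d\,\mathcal E.$$

*Proof.* See Appendix A. ∎

**Corollary 1.** Let $p\ge2$, let Assumption 2 hold with $\sigma\le\sigma_0<1$, and start all agents at $x_0$. Fix $R_0\ge\sqrt{\kappa p\mathcal E}$. Consider the worst-case value of $\mathbb E\|\bar x(K)-x^*\|^2$ over problems with $\|x^*-x_0\|\le R_0$ and $\max_i\|\nabla f_i(x^*)\|\le LR_0$. Take its infimum over $K$, $\beta$, stepsizes in $[0,1/(2\mu)]$, and nonincreasing Laplace scales for which (3) is $\epsilon$-DP. This infimum is

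- $\Theta(\kappa p\mathcal E)$ for $V=I$, the iteration of [1];
- $\Theta(\kappa p\mathcal E/n)$ for $V=W^m$, where $m\ge1$ and $\sigma^{2m}\le1/n$.

The implied constants depend only on $\sigma_0$.

*Proof.* The rows of $W^m$ have squared norms $(W^{2m})_{ii}\in[1/n,2/n]$. The lower bounds follow from Remark 2 and Theorem 1. The upper bounds follow from Theorem 2 with $K$ large, since $R\le2R_0$. ∎

By Lemma 1(a), the two variants have the same sensitivity under the same stepsizes. On the complete graph with $W=\mathbf 1\mathbf 1^T/n$, one can take $m=1$, so they also use the same amount of communication.

## VI. Accuracy with Limited Noisy Feedback

We now bound the error of every staged algorithm. The hard costs hide their minimizer at the end of a chain of pointers, in the spirit of pointer chasing [14]. Early pointers are sparse, so switching one off changes the gradient little in $\ell_1$. Once a pointer is off, a message cannot tell which of its many possible targets matters. We show that a low-sensitivity message can depend strongly on only a few of these targets.

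### A. Preliminary Analysis and Fundamental Lemmas

Let $a=p^{1/(2^K-1)}$, and assume in this subsection that $a\ge2\cdot10^6$. For $1\le k\le K+1$, write $j=K+1-k$ and set

$$s_k=10^{6j}\,p\,a^{1-2^j},\qquad\lambda_k=10^{3j-9}\sqrt{pa}.$$

Then $s_1=10^{6K}$, $s_2\ge\sqrt p$ and $s_{K+1}=p$. For $k\le K$,

$$s_{k+1}\ge2s_k,\qquad\lambda_k=1000\lambda_{k+1},\qquad\lambda_k\sqrt{s_k}=\frac{s_{k+1}}{1000}.\tag{8}$$

*Pointers.* Let $\mathcal B_k=\{v\in\mathbb R^p:\|v\|\le1,\ \|v\|_1\le\sqrt{s_k}\}$. We choose sets $U_k\subset\mathcal B_k$ of unit vectors.

The set $U_1$ consists of the normalized indicator vectors of all 7-element sets of coordinates. Thus $|U_1|=\binom p7$, and distinct members have inner product at most $6/7$.

For $k\ge2$, we use the Gilbert–Varshamov bound: $\{\pm1\}^s$ contains at least $e^{s/8}$ points at mutual Hamming distance at least $s/4$. Normalizing such a code on $\lfloor s_k\rfloor$ coordinates gives $|U_k|\ge e^{s_k/10}$, with inner products at most $1/2$.

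*Tree.* The nodes of depth $k$ are the words $w=(v_1,\dots,v_k)\in U_1\times\dots\times U_k$, with centers $c_w=\sum_{l\le k}\lambda_lv_l$. For $1\le k\le K+1$, each node $w$ of depth $k-1$ carries a label

$$(v_w,t_w)\in U_k\times\{0,1,\dots,p^3-1\}.$$

The vector $v_w$ is a pointer, and $t_w$ controls its strength. A labeling $h$ determines a path: $w_0$ is the root, and $w_k$ is $w_{k-1}$ followed by $v_{w_{k-1}}$.

*Costs.* Define

$$N_k(y)=\max_{v\in\mathcal B_k}\langle v,y\rangle,\qquad H_k(y)=\max_{v\in\mathcal B_k}\Big(\langle v,y\rangle-\tfrac12\|v\|^2\Big).$$

Fix a piecewise quadratic $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[3,\infty)$, with both $\chi$ and $\chi'$ being 1-Lipschitz. For $w$ of depth $k-1$, put

$$b_w(x)=\lambda_k\min\Big\{1,\frac{t_w}{p^2}\Big\}\,\langle v_w,x-c_w\rangle\;\chi\Big(H_k\Big(\frac{x-c_w}{20\lambda_k}\Big)\Big).$$

Finally, let

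$$\Phi_h(x)=\tfrac12\|x\|^2-\sum_wb_w(x),\qquad \operatorname{dist}(h,h')=\sup_x\|\nabla\Phi_h(x)-\nabla\Phi_{h'}(x)\|_1.$$

*Moves.* A label $(v,t)$ *moves* by the following rule.

- With probability $1/2$, it stays.
- With probability $1/4$, $t$ increases by one, unless it is already maximal.
- With probability $1/4$, $t$ decreases by one if $t>0$, and $v$ is redrawn uniformly if $t=0$.

**Lemma 2.** The construction has the following properties.

(a) $\Phi_h$ is $\frac12$-strongly convex and $\frac32$-smooth. If $t_{w_k}\ge p^2$ for $0\le k\le K$, its minimizer is $c_{w_{K+1}}$.

(b) Resetting $t_w$ to $0$ at one node of depth $k-1$ changes $h$ by at most $5\lambda_k\sqrt{s_k}$ in $\operatorname{dist}$.

(c) If $h'$ arises from $h$ by one simultaneous move of any set of labels, then $\operatorname{dist}(h,h')\le1$.

(d) Moving a fixed set of labels independently defines a symmetric Markov kernel on those labels. Its eigenvalues on mean-zero functions lie in $[0,1-1/(4p^6)]$.

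The next lemma is the key estimate. Its proof adapts the Fourier argument for the metric cotype of Hilbert space due to Mendel and Naor [15].

**Lemma 3.** Let $Q$ be a symmetric Markov kernel on a finite set $\Omega$ whose eigenvalues on mean-zero functions lie in $[0,1-\gamma]$, with $\gamma>0$. Let $\psi:\Omega^M\to\mathbb R^N$ satisfy $\|\psi(h)-\psi(h')\|_1\le2$ whenever $Q(h_j,h_j')>0$ for all $j$. Draw $h\in\Omega^M$ and $J\in\{1,\dots,M\}$ uniformly and independently, and obtain $h^{(J)}$ by redrawing $h_J$. Then

$$\mathbb P\big[\|\psi(h)-\psi(h^{(J)})\|_1>18\big]\le\frac1{\gamma M}.$$

Both lemmas are proved in Appendix B.

### B. Main Results

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For all $p,K\ge1$, all $0<\epsilon\le1$, and every $K$-stage algorithm, some cost satisfying Assumption 1 has

$$\mathbb E\|\hat x-x^*\|^2\ge c\,p^{\,1+\frac1{2^K-1}}\,\mathcal E.$$

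*Proof.* Let $a_0\ge2\cdot10^6$ be a sufficiently large absolute constant.

*Step 1: the case $a<a_0$.* Here the standard $\Omega(p\mathcal E)$ bound for $\epsilon$-DP algorithms suffices (cf. [18]), and we recall its proof. Take $f(x)=\frac\mu2\|x-\vartheta\|^2$ with $\vartheta$ uniform on $\{0,b\}^p$, where $b=\lfloor1/\epsilon\rfloor\delta/\mu$. Flipping one coordinate of $\vartheta$ changes the output law by a factor of at most $e$. Since $t^2+(t-b)^2\ge b^2/2$, each coordinate contributes at least $b^2/(4e)\ge\mathcal E/(16e)$ to the mean-square error.

From now on $a\ge a_0$. In particular, $p\ge a_0$ and $K\le\log_2p$.

*Step 2: scaling.* Put $\ell=\delta/(2\mu\epsilon)$ and $f_h(x)=2\mu\ell^2\Phi_h(x/\ell)$. By Lemma 2(a), $f_h$ is admissible, and $\nabla f_h(x)=(\delta/\epsilon)\nabla\Phi_h(x/\ell)$. Convex combinations join $f_h$ to $f_{h'}$ in $\lceil\operatorname{dist}(h,h')/\epsilon\rceil$ adjacent steps. Hence, for every seed and history,

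$$\|\phi_k(f_h;\cdot)-\phi_k(f_{h'};\cdot)\|_1\le\operatorname{dist}(h,h')+1.\tag{9}$$

*Step 3: a simulated run.* Draw all labels of $h$ independently and uniformly. For $1\le k\le K$, obtain $h^{[k]}$ from $h$ by independently redrawing the labels of $w_k$ and all its descendants.

Let $\mathbb P$ be the joint law of these labelings, the seed, and the messages of the algorithm run on $f_h$. Let $\tilde{\mathbb P}$ be the law when stage $k$ uses $f_{h^{[k]}}$ instead, for every $k$. Define

$$D_k=\|\phi_k(f_h;\omega,Z_{<k})-\phi_k(f_{h^{[k]}};\omega,Z_{<k})\|_1,\qquad\tau_k=\frac{s_{k+1}}{100}+20.$$

We claim that

$$\tilde{\mathbb P}[D_k>\tau_k]\le\frac{4p^6}{|U_k|}.\tag{10}$$

To see this, condition on $\omega$, $Z_{<k}$, $w_{k-1}$, and all labels of $h$ outside the subtree rooted at $w_{k-1}$. The labelings $h^{[1]},\dots,h^{[k-1]}$ do not use the original labels inside this subtree. Under $\tilde{\mathbb P}$, those labels are therefore still independent and uniform.

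Reset $t_{w_{k-1}}$ to $0$. Regard the resulting value of $\phi_k$ as a function $\psi$ of the labelings of the $|U_k|$ subtrees rooted at the children of $w_{k-1}$. This function does not depend on the pointer $v_{w_{k-1}}$, which selects the subtree that is redrawn in $h^{[k]}$.

By (9) and Lemma 2(c) and (d), Lemma 3 applies with $J=v_{w_{k-1}}$ and $\gamma=1/(4p^6)$. So redrawing that subtree changes $\psi$ by at most $18$, except with probability $4p^6/|U_k|$. By (9) and Lemma 2(b), undoing the reset in both labelings adds at most $2(5\lambda_k\sqrt{s_k}+1)$. By (8), the total is $\tau_k$, which proves (10).

The same conditioning shows that, under $\tilde{\mathbb P}$, the last pointer $v_{w_K}$ is uniform and independent of $(w_K,\omega,Z_1,\dots,Z_K)$. The centers of the children of $w_K$ are at least $\lambda_{K+1}$ apart. Thus the event $S=\{\|\hat x/\ell-c_{w_{K+1}}\|<\lambda_{K+1}/2\}$ satisfies

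$$\tilde{\mathbb P}[S]\le1/|U_{K+1}|.\tag{11}$$

*Step 4: return to the real run.* Given the labelings and the seed, the density of $Z_{<k}$ under $\mathbb P$ is at most $\exp(\sum_{l<k}D_l)$ times its density under $\tilde{\mathbb P}$. For $k\ge2$, (8) and $s_k\ge10^{6K}$ give

$$\sum_{l<k}\tau_l\le\frac{s_k}{50}+20K\le\frac{s_k}{40},\qquad\text{so}\qquad\frac{\exp(\sum_{l<k}\tau_l)}{|U_k|}\le e^{-\sqrt p/20}.$$

Split according to the first $k$ with $D_k>\tau_k$. This event involves only the messages $Z_{<k}$, so (10) bounds its probability after the change of measure. If there is no such $k$, use (11). We obtain

$$\mathbb P[S]\le\frac{4p^6}{\binom p7}+4Kp^6e^{-\sqrt p/20}.$$

By Lemma 2(a), $x^*=\ell c_{w_{K+1}}$ except with probability at most $(K+1)/p$. For $a_0$ large, these two probabilities sum to at most $1/2$. Averaging over $h$ gives

$$\mathbb E\|\hat x-x^*\|^2\ge\frac{\ell^2\lambda_{K+1}^2}8=\frac{10^{-18}}{32}\,pa\,\mathcal E,$$

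and some labeling attains at least the average. ∎

**Corollary 2.** Let $0<\epsilon\le1$. The optimal worst-case mean-square error of one-stage algorithms is $\Theta(p^2\mathcal E)$. For bounded $\kappa$ and any number of stages, it is $\Theta(p\mathcal E)$. To reach the latter order as $p\to\infty$, $O(\log p)$ stages suffice and $\log_2\log_2p-O(1)$ stages are necessary.

*Proof.* The lower bounds follow from Theorem 3. By strong convexity, adjacent costs have minimizers within $\delta/\mu$ in the Euclidean norm, and hence within $\sqrt p\,\delta/\mu$ in $\ell_1$. Adding Laplace noise to $x^*$ therefore gives error $2p^2\mathcal E$ in one stage.

For the multistage bound, use this release with budget $\epsilon/2$ as the initial state. Then apply Theorem 2 with $n=1$, budget $\epsilon/2$, and $O(\kappa\log(2p))$ iterations. Each message is one stage, and the last message has error $O(\kappa p\mathcal E)$. ∎

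*Remark 5.* The factor $\sqrt p$ in the sensitivity of $x^*$ might look like an artifact of the coordinates. Corollary 2 shows that no encoding, however long or nonlinear, removes the resulting loss in one stage. The constant in Theorem 3 is very small, so that theorem describes growth in $p$ and is not a practical estimate.

## VII. Conclusion

We have quantified both sides of computing with noisy states. Under the conditions of Corollary 1, evaluating the gradient at an agent's own noisy state loses a factor of order $n$ against a method with the same sensitivity. For a single agent with bounded condition number and $\epsilon\le1$, feeding noisy states back gains a factor of order $p$ over every one-stage Laplace algorithm.

Two questions remain open:

(i) What is the best accuracy of (3) when the spectral gap tends to zero? Theorem 1 still holds there, but Theorem 2 no longer matches it.

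(ii) What is the optimal error with a given number $K\ge2$ of stages? For bounded $\kappa$, the number of stages needed for optimal accuracy lies between the orders $\log\log p$ and $\log p$.

## Appendix A: Proof of Theorem 2

The argument is a small-gain estimate in exponentially weighted norms, as in [19]. Note that $\Gamma\ge3$, $q\ge\max\{17/18,\sqrt\sigma\}$ and $d\le n$.

*Privacy.* Since $1-q^{1/4}\ge\alpha\mu/4$,

$$\sum_{k=1}^K\frac{\delta\alpha}{\nu_{k+1}}\le\frac{\alpha\mu\epsilon}{4(1-q^{1/4})}\le\epsilon,$$

and Lemma 1(b) applies. Similarly,

$$\Sigma\triangleq\sum_{k=1}^Kq^{K-k}\nu_k^2\le\frac{16\mathcal E\,q^{-1/2}}{1-q^{1/2}}\le\frac{48\mathcal E}{\alpha\mu}=288\Gamma\kappa\mathcal E.\tag{12}$$

*Disagreement.* Let $P=I-\mathbf 1\mathbf 1^T/n$, $\mathbf e(k)=P\mathbf z(k)$, and $\mathbf G(k)=\nabla F(V\mathbf z(k))-\nabla F(\mathbf x^*)$. Define the inputs

$$\mathbf u(1)=\boldsymbol\xi(1)+\mathbf x(0)-\mathbf x^*,\qquad\mathbf u(k)=\boldsymbol\xi(k)-\alpha\mathbf G(k-1)\quad(k\ge2),$$

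and set $\mathbf e(k)=\mathbf u(k)=0$ for $k\le0$. Because $\alpha\beta=1$ and $\mathbf 1^T\nabla F(\mathbf x^*)=0$, iteration (3) gives, for $k\ge1$,

$$\mathbf e(k)=W\mathbf e(k-1)-(I-W)\sum_{l<k}\mathbf e(l)+P\mathbf u(k)-1_{\{k\ge2\}}\alpha\nabla F(\mathbf x^*).$$

Taking differences yields

$$\mathbf e(k)-2W\mathbf e(k-1)+W\mathbf e(k-2)=P\big(\mathbf u(k)-\mathbf u(k-1)-1_{\{k=2\}}\alpha\nabla F(\mathbf x^*)\big).\tag{13}$$

For $\lambda\in[0,\sigma]$, both roots of $t^2-2\lambda t+\lambda$ have modulus $\sqrt\lambda$. So $\mathbf e$ is the convolution of the bracket in (13) with matrices $M_l$, $l\ge0$, that satisfy $\|M_l\|_{\rm op}\le(l+1)\sigma^{l/2}$.

For a random sequence $\mathbf X$ that vanishes for $k\le0$, define

$$\|\mathbf X\|_*^2=\frac1n\sum_{k=1}^Kq^{K-k}\,\mathbb E\|\mathbf X(k)\|^2.$$

A delay of $l$ steps multiplies this norm by at most $q^{-l/2}$, and

$$(1+q^{-1/2})\sum_{l\ge0}(l+1)(\sigma/q)^{l/2}\le\Gamma.$$

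For the noise terms we use

$$\mathbb E\|VM_l\boldsymbol\xi(k)\|^2=2p\nu_k^2\|VM_l\|^2\le2p\nu_k^2\,\frac nd\,\|M_l\|_{\rm op}^2.$$

For the other terms we use $\|V\|_{\rm op}\le1$. The triangle inequality then gives

$$\|V\mathbf e\|_*\le\Gamma\Big(\sqrt{2p\Sigma/d}+\alpha q^{-1/2}\|\mathbf G\|_*+q^{(K-1)/2}R\Big).\tag{14}$$

*Average.* Let $w_i$ and $G_i$ be the rows of $V\mathbf z(k)$ and $\mathbf G(k)$. The $w_i$ have average $\bar z(k)$, and the vectors $w_i-\bar z(k)$ are the rows of $V\mathbf e(k)$. Strong convexity, cocoercivity and Young's inequality give

$$
\begin{aligned}
\langle G_i,w_i-x^*\rangle&\ge\frac\mu2\|w_i-x^*\|^2+\frac{\|G_i\|^2}{2L},\\
\langle G_i,w_i-\bar z(k)\rangle&\le\frac{\|G_i\|^2}{4L}+L\|w_i-\bar z(k)\|^2.
\end{aligned}
$$

Subtract these inequalities and average over $i$. Since $\bar x(k)=\bar z(k)-\alpha\bar G(k)$ and $\alpha\le1/(4L)$, we obtain

$$\|\bar x(k)-x^*\|^2\le q\|\bar z(k)-x^*\|^2-\frac\alpha{4Ln}\|\mathbf G(k)\|^2+\frac{2\alpha L}n\|V\mathbf e(k)\|^2.$$

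Also, $\mathbb E\|\bar z(k)-x^*\|^2=\mathbb E\|\bar x(k-1)-x^*\|^2+2p\nu_k^2/n$. Unrolling gives

$$\mathbb E\|\bar x(K)-x^*\|^2\le q^KR^2+\frac{2p\Sigma}n-\frac\alpha{4L}\|\mathbf G\|_*^2+2\alpha L\|V\mathbf e\|_*^2.$$

Insert (14), bounding the square of a sum of three terms by three times the sum of their squares. The coefficient of $\|\mathbf G\|_*^2$ is nonpositive, because $24\Gamma^2\alpha^2L^2=2/3\le q$. As $6\alpha L\Gamma^2=\Gamma$, it follows that

$$\mathbb E\|\bar x(K)-x^*\|^2\le(1+\Gamma)\Big(q^{K-1}R^2+\frac{2p\Sigma}d\Big).$$

The final message adds $2p\nu_{K+1}^2/n=32p\mathcal E/n$. The theorem now follows from (12) and $1+\Gamma\le4\Gamma/3$. ∎

## Appendix B: Proofs of the Fundamental Lemmas

### A. Proof of Lemma 2

The $N_k$ are norms with $N_k\le N_{k+1}\le\|\cdot\|$, and $N_k-\frac12\le H_k\le N_k$. The gradient $\nabla H_k$ is the Euclidean projection onto $\mathcal B_k$, so it is 1-Lipschitz and takes values in $\mathcal B_k$.

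For $w$ of depth $k-1$, define

$$C_w=\{x:N_k(x-c_w)<20\lambda_k\},\qquad S_w=\{x:N_k(x-c_w)\le70\lambda_k\}.$$

The function $b_w$ is affine on $C_w$ and vanishes outside $S_w$. With $y=(x-c_w)/(20\lambda_k)$,

$$\nabla b_w(x)=\lambda_k\min\{1,t_w/p^2\}\Big[\chi(H_k(y))v_w+\langle v_w,y\rangle\chi'(H_k(y))\nabla H_k(y)\Big].\tag{15}$$

On $S_w$ we have $|\langle v_w,y\rangle|\le3.5$. So the bracket has $\ell_1$ norm at most $4.5\sqrt{s_k}$, which proves (b). Its Lipschitz constant in $y$ is at most $1+1+3.5+3.5=9$, so $\nabla b_w$ is $\frac9{20}$-Lipschitz.

Let $k\le K$, and let $wv$ and $wv'$ be distinct children of $w$. Then

$$N_{k+1}(c_{wv}-c_{wv'})\ge\lambda_k\langle v,v-v'\rangle\ge\lambda_k/7>140\lambda_{k+1},$$

so $S_{wv}$ and $S_{wv'}$ are disjoint. Also $S_{wv}\subset C_w$, because $\lambda_k+70\lambda_{k+1}<20\lambda_k$. Hence the closed sets $S_w$ that contain a given point belong to a single branch, and near that point at most one $b_w$ is not affine.

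It follows that $\nabla\sum_wb_w$ is $\frac9{20}$-Lipschitz, which gives the first claim in (a). The point $c_{w_{K+1}}$ lies in $C_{w_0},\dots,C_{w_K}$ and in no $S_w$ off the path. If all $t_{w_k}\ge p^2$, the gradient of $\Phi_h$ there is $c_{w_{K+1}}-\sum_k\lambda_kv_{w_{k-1}}=0$. This completes (a).

A move changes $t_w$ by at most one, and changes $v_w$ only when $b_w\equiv0$ both before and after. At any point, at most one node of each depth contributes to the gradient. By (15), (8) and $a\le p$,

$$\operatorname{dist}(h,h')\le\frac5{p^2}\sum_{k=1}^{K+1}\lambda_k\sqrt{s_k}\le\frac5{p^2}\Big(\frac p{500}+10^{-9}p^{3/2}\Big)\le1,$$

which is (c).

For (d), the kernel of one label is symmetric and holds with probability at least $1/2$, so its eigenvalues are nonnegative. Its Dirichlet form at a function $g$ equals $\Lambda/(4p^3)$, where

$$\Lambda=\operatorname{Var}_vg(v,0)+\mathbb E_v\sum_{t=0}^{p^3-2}\big(g(v,t+1)-g(v,t)\big)^2.$$

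Write $g(v,t)-\mathbb E_{v'}g(v',0)$ as a telescoping sum of at most $p^3$ terms. The Cauchy–Schwarz inequality gives $\operatorname{Var}g\le p^3\Lambda$, so the spectral gap is at least $1/(4p^6)$. The eigenvalues of a product kernel are products of eigenvalues of its factors, so the same bound holds for any set of labels. ∎

### B. Proof of Lemma 3

Define $\Psi(h)\in L^2(\mathbb R)^N$ by $\Psi(h)_l(t)=1_{\{t\le\psi_l(h)\}}-1_{\{t\le0\}}$. In this Hilbert space,

$$\|\Psi(h)-\Psi(h')\|^2=\|\psi(h)-\psi(h')\|_1.$$

Let $T=Q^{\otimes M}$. By hypothesis and convexity, $\|T\Psi(h)-\Psi(h)\|\le\sqrt2$ for every $h$.

Take an orthonormal eigenbasis of $Q$ that contains the constant function, and expand $\Psi$ in the product basis with coefficients $\Psi_\iota$. If the basis element $\iota$ has $|\iota|$ nonconstant factors, its $T$-eigenvalue satisfies $0\le\theta_\iota\le e^{-\gamma|\iota|}$. For uniform $h$ and $h'\sim T(h,\cdot)$,

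$$2\sum_\iota(1-\theta_\iota)\|\Psi_\iota\|^2=\mathbb E\|\Psi(h)-\Psi(h')\|^2\le2.$$

Since $\theta^2\ln(1/\theta)\le1-\theta$ on $(0,1]$, we have $\gamma|\iota|\theta_\iota^2\le1-\theta_\iota$. Therefore

$$\mathbb E\|T\Psi(h)-T\Psi(h^{(J)})\|^2=\frac2M\sum_\iota|\iota|\,\theta_\iota^2\|\Psi_\iota\|^2\le\frac2{\gamma M}.$$

If $\|\psi(h)-\psi(h^{(J)})\|_1>18$, then $\|\Psi(h)-\Psi(h^{(J)})\|>3\sqrt2$, and so $\|T\Psi(h)-T\Psi(h^{(J)})\|>\sqrt2$. Markov's inequality gives the claim. ∎
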